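# Global Error Bounds and a Sharp Sparsity Threshold for Autonomous Echo State Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An echo state network is fitted to single steps of one trajectory, and the fit gives no evident control over the network once it receives its own output. We obtain such control for tanh networks with a symmetric random reservoir, weak input and an unregularized least-squares readout, trained on an orbit of a polynomial map of $\mathbb R^d$. On chaotic data, least squares switches off every recurrent neuron of a sparse reservoir and builds the map from the isolated neurons. With $m$ isolated neurons and a small input scale $\sigma$, the local error of the autonomous network is at most $\sigma^{cm^{1/d}}$ on any prescribed ball, however far it extends beyond the data. As this error decreases, every nondegenerate periodic orbit in the ball is reproduced, together with its multipliers. For Erdős–Rényi reservoirs we find the exact threshold for learning in the weak-input limit. If there are $d_r$ neurons, the mean degree is $\ln d_r+s$ and the map has degree $p$, the probability of learning tends to the probability that a Poisson variable of mean $e^{-s}$ is at least $\binom{p+d}{d}$.

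> Reservoir computers sometimes recover equilibria and cycles that their training data never approach, and they often work best when most of their connections are removed. We prove that, for weak inputs, these two effects have a common cause. A connected neuron keeps an echo of past inputs, and this echo is an error when the task is to compute the next state from the present one. Least squares detects the echo and discards the neuron. The remaining neurons determine the law of motion far from the data. This mechanism stops working at the density where the random network becomes connected.

## I. Introduction

An echo state network (ESN) is a fixed random recurrent network with a linear readout fitted by least squares (Jaeger, 2001). When its output is fed back as input, it can reproduce chaotic attractors and Lyapunov exponents (Pathak et al., 2017), and even attractors absent from the training data (Röhm et al., 2021; Norton et al., 2025). Very sparse or uncoupled reservoirs often do this well (Griffith et al., 2019; Jaurigue, 2024). Theory explains only part of this behavior. Hart et al. (2020) prove that a specially structured ESN *admits* a readout whose autonomous dynamics is conjugate to a structurally stable target. Hart et al. (2021) treat the readout that regularized training produces, but only in mean square along the data. Shumaylov et al. (2025) show that one chaotic trajectory can determine an analytic law. That does not determine a recurrent readout, which is a function of the whole input history.

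Jooma Abbajee et al. (2026) study symmetric Erdős–Rényi reservoirs trained by ordinary least squares. They bound multistep errors and periodic-point residuals in terms of a local error that has to be measured along the autonomous run. Their work raises three questions. Can this error be bounded from the reservoir and the training orbit alone? Does the network have a periodic orbit near every true one, including the equilibria outside the data range that appear in their experiments? And why are their tuned reservoirs so sparse, with mean degree below $0.4$? They state the first question, and the existence part of the second, as open problems.

We answer these questions for their model, for polynomial maps and small input scale. For chaotic data and a reservoir with enough isolated neurons, the least-squares readout has a stretched-exponentially small error for *every* input history in a prescribed ball. Its weights on the coupled neurons are comparably small, whatever graph those neurons form (Theorem 9). If their coupling matrix is invertible, the network learns a map of degree $p$ exactly when it has at least $\binom{p+d}{d}$ isolated neurons (Theorem 10). This yields a limit law at the connectivity threshold of the random graph (Theorem 11). Periodic orbits and their multipliers follow (Corollary 12).

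Two earlier ideas enter the proofs. Smooth units with small weights span approximately polynomial spaces (Mhaskar, 1996; Driscoll and Fornberg, 2002). The response of a stable filter to a chaotic signal is typically not smooth in the driving state (Kaplan et al., 1984; Hunt et al., 1997). The main step here is a quantitative form of the second idea for all linear combinations of the neurons of a nonlinear network (Lemma 7).

## II. Reservoir Computing Model

The reservoir state $r_t\in\mathbb R^{d_r}$ is driven by $x_t\in\mathbb R^d$ according to

$$r_t=F(r_{t-1},x_t)=\tanh(W_{\rm res}r_{t-1}+\sigma Wx_t+\beta\mathbf 1),\qquad r_0=0.$$

The rows of $W$ are independent and uniform on $[-1,1]^d$, and $0<\sigma\le1$. The symmetric matrix $W_{\rm res}$ carries independent uniform weights from $[-1,1]$ on the edges of a graph without loops. Unless it is zero, it is rescaled to spectral radius $\rho\in(0,1)$. The graph is arbitrary except in Theorem 11, where each edge is absent independently with probability $\tau$.

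### A. Isolated neurons and the core

Let $m$ be the number of isolated vertices and $w_1,\dots,w_m$ their rows of $W$. The other $k=d_r-m$ neurons form the *core*. We write $A$ for its $k\times k$ block of $W_{\rm res}$, $V$ for its rows of $W$, and $\Delta$ for the maximum degree.

Let $r^*$ be the unique solution of $r^*=\tanh(Ar^*+\beta\mathbf 1)$. Put $\Gamma=\operatorname{diag}(1-(r_i^*)^2)$ and $J=\Gamma A$. Writing the core state as $r^*+\sigma y_t$ gives

$$y_t=\Phi_\sigma(y_{t-1},x_t),\qquad \Phi_\sigma(y,x)=\sigma^{-1}\big[\tanh\big(Ar^*+\beta\mathbf 1+\sigma(Ay+Vx)\big)-r^*\big].$$

This map extends analytically to $\sigma=0$, where $\Phi_0(y,x)=Jy+\Gamma Vx$. It satisfies $\Phi_\sigma(0,0)=0$ and

$$|\Phi_\sigma(y,x)-\Phi_\sigma(y',x')|\le\rho|y-y'|+\|V\|\,|x-x'|.\tag{1}$$

Every bounded two-sided input sequence therefore has a unique bounded response $(y_t)$. It is continuous in $\sigma\in[0,1]$, uniformly over inputs with a common bound.

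### B. Training and autonomous error

Given a bounded training orbit $x_{t+1}=f(x_t)$, a least-squares readout is any minimizer $W_{\rm out}$ of $\sum_{T_0\le t<T_1}|W_{\rm out}r_t-x_{t+1}|^2$. The autonomous map is $G(r)=F(r,W_{\rm out}r)$.

Let $K=\{|x|\le R\}$ contain the training orbit. By (1), inputs in $K$ bring $y_t$ into the ball $Y=\{|y|\le1+\|V\|R/(1-\rho)\}$ and keep it there.

**Definition 1 (Global error).** A reservoir that has just received $x$, with scaled core state $y$, is in the state
$$\iota(x,y)=\big((\tanh(\beta+\sigma w_i\cdot x))_{i\le m},\ r^*+\sigma y\big).$$
For a readout, put
$$e(x,y)=W_{\rm out}\iota(x,y)-f(x),\qquad \varepsilon=\|e\|_{C^1(K\times Y)}.$$
Let $\bar\varepsilon(\sigma)$ be the limit superior, as $T_1\to\infty$, of the supremum of $\varepsilon$ over least-squares readouts.

The reservoir *learns* $f$ if $\bar\varepsilon(\sigma)\to0$ as $\sigma\to0$, for every $K$. It *fails* if there is $c>0$ such that, for all small $\sigma$, every readout has long-run root mean square error at least $c$ on the training orbit.

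After the warm-up, $\varepsilon$ bounds the one-step error along every input sequence in $K$, whether or not it is an orbit of $f$. It therefore bounds the effective error $\varepsilon_n$ of Jooma Abbajee et al. (2026) for all $n$, along runs that stay in $K$. Differentiating $e$ in $y$ shows that the readout weights of the core have norm at most $\varepsilon/\sigma$.

## III. Theoretical Framework

### A. Setup and Standing Assumptions

**Definition 2 (Nondegenerate horseshoe).** Let $S$ be the shift on $\Sigma=\{0,1\}^{\mathbb Z}$ and let $q$ be odd. A *horseshoe* is the image $\Lambda$ of a continuous map $\pi:\Sigma\to\mathbb R^d$ with $f^q\circ\pi=\pi\circ S$, such that:

- distinct sequences code distinct orbits $(\pi(S^j\omega))_{j\in\mathbb Z}$;
- $Df^q$ is invertible and uniformly hyperbolic along these orbits, with a continuous invariant splitting $E^s_\omega\oplus E^u_\omega$ and projections $\Pi^s_\omega,\Pi^u_\omega$. We allow $E^s_\omega=0$.

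The corresponding two-sided orbits of $f$ are the *horseshoe orbits*. For $\ell\ge0$ define the slices
$$\Lambda^s(\omega,\ell)=\{\Pi^s_\omega(\pi\eta-\pi\omega):\eta_j=\omega_j\text{ for }j\ge-\ell\},$$
$$\Lambda^u(\omega,\ell)=\{\Pi^u_\omega(\pi\eta-\pi\omega):\eta_j=\omega_j\text{ for }j\le\ell\}.$$
The horseshoe is *nondegenerate* if no slice lies, near $0$, in the zero set of a nonzero analytic germ on $E^s_\omega$ or $E^u_\omega$, respectively.

Nondegeneracy is automatic for $d=1$ and for diffeomorphisms of the plane. In those cases each nonzero subspace is a line, and its slices accumulate at $0$. We use two hypotheses.

- **(H1) Informative data.** The map $f$ is polynomial of degree $p$, and the degrees of its iterates are unbounded. The empirical measures of the training orbit converge weakly to a measure $\mu$, and no nonzero polynomial vanishes on $\operatorname{supp}\mu$.
- **(H2) Chaotic data.** The support of $\mu$ contains a nondegenerate horseshoe $\Lambda$. For some $a>0$, we have $\mu(B(x,\delta))\ge\delta^a$ for all $x\in\Lambda$ and $0<\delta<1/2$.

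For logistic and Hénon maps, (H1) holds whenever $\mu$ exists and has infinite support, because Hénon maps have no invariant algebraic curves (Bedford and Smillie, 1991). Both hypotheses hold, for example, for almost every orbit of $4x(1-x)$ in $[0,1]$, and for orbits typical of a Bernoulli measure on a Hénon horseshoe.

Let $\mathcal X$ be the set of two-sided orbits in $\operatorname{supp}\mu$. Give it the shift-invariant measure with marginal $\mu$, which has full support. For a continuous function $u(x,y)$, let $\|u\|_\mu$ be the $L^2$ norm of $u(x_0,y_0)$ on $\mathcal X$, where $y_0$ is the bounded response. By (1), $y_t$ lies within $C\rho^l$ of a fixed continuous function of $x_{t-l}$. Hence the training averages of $|u(x_t,y_t)|^2$ converge to $\|u\|_\mu^2$.

*Conventions.* All results hold for almost every $\beta$ and, given $\beta$, almost every $\rho$. Statements about the core are proved for Lebesgue-almost every $(A,V)$ with $\|A\|<1$. By Fubini's theorem in polar coordinates, they then hold almost surely for almost every $\rho$, simultaneously for all graphs.

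We write $\mathcal P_n$ for the polynomials of degree at most $n$, where $n\ge1$, and $\|P\|$ for the sum of the absolute values of the coefficients. On $\mathcal P_n$ this norm and the supremum over any fixed ball agree up to a factor $C^n$. Constants $C$ may depend on $f,\mu,\Lambda,\beta,K$ and the core, but not on $\sigma$, $n$ or $m$. Constants $c_d,C_d$ depend only on $d$.

Three auxiliary lemmas are proved in the Appendix.

**Lemma 3 (Generic parameters).**

(i) *For almost every $\beta$, the coefficients of $\tanh(\beta+z)=\sum_jt_jz^j$ satisfy $C^{-j-1}\le|t_j|\le2$.*

(ii) *Let $\mathcal E\subset\mathbb C$ be countable and $Q$ odd. For almost every $A$, the matrix $J$ has $\nu=\operatorname{rank}A$ nonzero eigenvalues $\lambda_1,\dots,\lambda_\nu$, all real and simple. Moreover, $\lambda_i^Q\ne\xi\prod_l\lambda_l^{Q\alpha_l}$ for all $i$, all $\xi\in\mathcal E$ and all multi-indices $\alpha$, provided that $|\alpha|\ne1$ or $|\xi|<1$.*

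**Lemma 4 (Random input weights).** *For $m\ge C_d$ there are integers $D,D'$ with $c_dm^{1/d}\le D<D'\le C_dD$ such that, with probability at least $1-C_dm^{-1/d}$, the following hold with $H=C_d^D$:*

- (W1) *Every $P\in\mathcal P_D$ satisfies $\|P\|\le H\max_i|P(w_i)|$.*
- (W2) *There are $P_1,\dots,P_m\in\mathcal P_{D'}$ with $P_i(w_j)=\delta_{ij}$ and $\sum_i\|P_i\|\le H$.*

**Lemma 5 (Polynomials on a horseshoe).** *If $\Lambda$ is a nondegenerate horseshoe, then $\|P\|\le C^n\sup_\Lambda|P|$ for all $n$ and all $P\in\mathcal P_n$.*

### B. Coupled Neurons Cannot Imitate Polynomials

The estimate we need is

$$|b|+\|P\|\le Z\,\|b\cdot y+P(x)\|_\mu\qquad(b\in\mathbb R^k,\ P\in\mathcal P_n),\tag{2}$$

with control of $Z\ge1$.

**Lemma 6 (Invertible core).** *Assume (H1). For almost every core with $A$ invertible, and every $n$, inequality (2) holds for all small $\sigma$ with $Z$ independent of $\sigma$.*

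*Proof.* Let $\mathcal UP=P\circ f$. Choose a component $f_1$ of $f$ for which $\mathcal U^jf_1$ has unbounded degree. We claim that $(\mathcal U-\lambda)P_\lambda=f_1$ has a polynomial solution for only countably many $\lambda$. Otherwise infinitely many solutions have the same degree, so there is a nontrivial finite relation $\sum a_\lambda P_\lambda=0$. Applying $\prod(\mathcal U-\lambda)$ gives $\chi(\mathcal U)f_1=0$, where
$$\chi(z)=\sum_\lambda a_\lambda\prod_{\lambda'\ne\lambda}(z-\lambda')\not\equiv0.$$
The degrees of $\mathcal U^jf_1$ would then be bounded, which proves the claim.

By Lemma 3(ii), we may assume that the eigenvalues of $J$ are simple and avoid this countable set. For each eigenvalue $\lambda$, the vectors $v$ with $v\cdot f$ in the range of $\mathcal U-\lambda$ then form a proper subspace of $\mathbb R^d$. For almost every $V$, this subspace does not contain $V^{\mathsf T}\Gamma b_\lambda$, where $b_\lambda$ is the left eigenvector.

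Set $\sigma=0$, and consider the space of vectors $b$ for which $b\cdot y_0$ is a polynomial in $x_0$ on $\mathcal X$. It is invariant under $J^{\mathsf T}$, since $y_1=Jy_0+\Gamma Vf(x_0)$. If it is nonzero, it contains some $b_\lambda$. But $b_\lambda\cdot y_0=P(x_0)$ implies $(\mathcal U-\lambda)P=(V^{\mathsf T}\Gamma b_\lambda)\cdot f$ on $\operatorname{supp}\mu$, and hence identically. This was excluded.

Thus $\|b\cdot y+P\|_\mu$ is a norm on $\mathbb R^k\times\mathcal P_n$ at $\sigma=0$. Continuity in $\sigma$ completes the proof. ∎

For a sparse graph $A$ is usually singular, and some combinations of core neurons have no memory at leading order in $\sigma$. The next lemma covers this case and is also uniform in $n$. After a homoclinic excursion, the core relaxes at rates that no analytic function of $x$ contains, and we isolate these rates with a finite filter.

**Lemma 7 (Arbitrary core).** *Assume (H1) and (H2). There is $a_*>0$, depending only on $f,\mu,a$ and $\rho$, with the following property. For almost every core there are $C$ and $\sigma_1>0$ such that (2) holds for all $n$ and all $\sigma\le\sigma_1$, with*
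$$Z=C^n\sigma^{-a_*\Delta^2}.$$

*Proof.* Let $M$ be the maximum of $|b\cdot y_0+P(x_0)|$ over horseshoe orbits. Steps 1–4 show that

$$|b|\le C^n\sigma^{-\Delta^2}M.\tag{3}$$

For this we may assume that the core is nonempty and that $M\le|b|$. Lemma 5 then gives $\|P\|\le C^n|b|$.

We use the following consequence of Taylor's theorem. Let $\Theta$ be an analytic map fixing $0$, and let $L\ge2$. Composition with $\Theta$ induces an operator $\mathcal K$ on Taylor polynomials of degree less than $L$. Its eigenvalues are the monomials of degree less than $L$ in the eigenvalues of $D\Theta(0)$. For a polynomial $\chi(z)=\sum_l\chi_lz^l$ and a function $u$ with Taylor polynomial $u_L$,

$$\sum_l\chi_l\,u(\Theta^l\zeta)=(\chi(\mathcal K)u_L)(\zeta)+O(\|u\|_{C^L}|\zeta|^L).\tag{4}$$

*Step 1: reference orbits.* Choose $\Delta$ distinct sequences in $\Sigma$ with a common odd period. They code orbits of $f$ with a common odd period $Q$, divisible by $q$, and with distinct initial points $\bar x^1,\dots,\bar x^\Delta$. Steps 1–3 are carried out for each of these orbits, which we denote by $(\bar x_t)$.

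Changing one symbol gives a different horseshoe orbit $(z_t)$, with $z_t-\bar x_t\to0$ exponentially as $t\to\pm\infty$. For large $j$, the point $z_{Qj}$ lies on the local stable manifold $\mathcal W$ of $\bar x_0$ under $f^Q$. This manifold is analytic and may be a single point.

Apply (4) to $f^Q|_{\mathcal W}$, with $\chi$ the characteristic polynomial of $\mathcal K$. Each sequence $j\mapsto z_{Qj+l}-\bar x_l$ then satisfies a linear recurrence up to an error that decays at any prescribed exponential rate. Therefore
$$X(\xi)=\sum_{t\in\mathbb Z}(z_t-\bar x_t)\xi^t,$$
which converges near $|\xi|=1$, continues meromorphically to $|\xi|\ge1$. It is not identically zero.

Let $\mathcal E$ consist of all products of stable multipliers of $\bar x_0$, including $1$, and all numbers $\xi^{-Q}$ with $\xi$ a zero or pole of $X$. This set is countable and independent of the core. Take $A$ as in Lemma 3(ii).

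*Step 2: isolating one mode.* Let $\Theta_\sigma$ be the $Q$-step map of the driven system $(x,y)$ on $\mathcal W\times\mathbb R^k$. Center the coordinates at its fixed point $(\bar x_0,\bar y_0)$, where $(\bar y_t)$ is the periodic response. Let $(y_t)$ be the response to $(z_t)$, and let $\zeta_j$ be the point $(z_{Qj},y_{Qj})$. By (1), $|\zeta_j|\le C\vartheta^j$ for some $\vartheta<1$, uniformly in $\sigma$.

The derivative of $\Theta_\sigma$ is block triangular. Its core block is
$$\Gamma_QA\cdots\Gamma_1A,\qquad \Gamma_t=\operatorname{diag}\big(1-(r^*+\sigma\bar y_t)_i^2\big),$$
which equals $J^Q$ at $\sigma=0$. Since $Q$ is odd, the numbers $\lambda_i^Q$ are distinct. For small $\sigma$ they continue to simple eigenvalues $\gamma_i(\sigma)$, with eigenvectors $v_i(\sigma)$ continuous in $\sigma$.

Put $h=\Delta(\Delta-1)/2$ and $\kappa=\frac12\min_i|\lambda_i|^Q$. Choose $L$ with $\vartheta^L\le\kappa^{h+2}$, and fix $i$. By Lemma 3(ii), $\gamma_i$ is a simple eigenvalue of the operator $\mathcal K$ of $\Theta_\sigma$ at $\sigma=0$, and hence for small $\sigma$.

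Let $\chi$ be the characteristic polynomial of $\mathcal K$ divided by $z-\gamma_i$, normalized so that $\chi(\gamma_i)=1$. Then $\chi(\mathcal K)$ is the spectral projection. The functional $u\mapsto D_yu(0)v_i$ is a left eigenvector, so
$$\chi(\mathcal K)u_L=(D_yu(0)v_i)\,\psi,\qquad \psi\circ\Theta_\sigma=\gamma_i\psi+O(|\zeta|^L),$$
for a polynomial $\psi$. Both $\chi$ and $\psi$ are continuous in $\sigma$.

Consecutive terms of $\gamma_i^{-j}\psi(\zeta_j)$ differ by $O((\vartheta^L/|\gamma_i|)^j)$. The sequence thus converges uniformly to a continuous function $B(\sigma)$, and

$$\psi(\zeta_j)=B(\sigma)\gamma_i^j+O(\vartheta^{Lj}).\tag{5}$$

*Step 3: the mode is excited.* We show that $B(0)\ne0$ for almost every $V$. Set $\sigma=0$ and $\lambda=\lambda_i$. Let $b_\lambda$ be the left eigenvector of $J$, and put $v=V^{\mathsf T}\Gamma b_\lambda$. The sequence $u_t=b_\lambda\cdot(y_t-\bar y_t)$ satisfies $u_t=\lambda u_{t-1}+v\cdot(z_t-\bar x_t)$. Hence
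$$U(\xi):=\sum_tu_t\xi^t=\frac{v\cdot X(\xi)}{1-\lambda\xi}.$$
By the choice of $\mathcal E$, the function $X$ is regular and nonzero wherever $\xi^Q=\lambda^{-Q}$. For almost every $V$ we have $v\cdot X(1/\lambda)\ne0$. It follows that
$$U_Q(\xi):=\sum_ju_{Qj}\xi^{Qj}=\frac1Q\sum_{\varpi^Q=1}U(\varpi\xi)$$
has a pole at $1/\lambda$.

Suppose $B(0)=0$. Then (4) and (5) give $\sum_l\chi_lu_{Q(j+l)}=O(\vartheta^{Lj})$ as $j\to\infty$. So $\chi(\xi^{-Q})U_Q(\xi)$ is holomorphic for $1\le|\xi|^Q<\vartheta^{-L}$. This region contains $1/\lambda$, and $\chi(\lambda^Q)=1$, a contradiction.

Consequently $|\psi(\zeta_j)|\ge\kappa^j/C$ for small $\sigma$ and all $j\ge j_0$, where $j_0$ is independent of $\sigma$. Now apply (4) to $u=b\cdot y+P(x)$. We have $\|u\|_{C^L}\le C^n|b|$. We also have $|u(\zeta_j)|\le M$, because the shift of $(z_t)$ by $Qj$ is a horseshoe orbit. Therefore

$$|b\cdot v_i(\sigma)|\le C\kappa^{-j}M+C^n\kappa^{(h+1)j}|b|\qquad(j\ge j_0).\tag{6}$$

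*Step 4: from modes to neurons.* The vectors $v_1,\dots,v_\nu$ lie in the range of $\Gamma_QA$, which has dimension $\nu$. They form a basis of it and remain uniformly independent as $\sigma\to0$. So the right side of (6), with a larger $C$, also bounds $|b^{\mathsf T}\Gamma^{(s)}A|$. Here $\Gamma^{(s)}$ denotes $\Gamma_Q$ for the reference orbit through $\bar x^s$.

Fix a vertex $l$ with neighborhood $\mathcal N$ of size $g\le\Delta$. Then
$$(b^{\mathsf T}\Gamma^{(s)}A)_l=\sum_{i\in\mathcal N}b_iA_{il}\Gamma^{(s)}_{ii},\qquad s=1,\dots,g.$$
Consider the coefficient of $\sigma^{g(g-1)/2}$ in $\det(\Gamma^{(s)}_{ii})_{i\in\mathcal N,\,s\le g}$. It is analytic in $(A,V)$ on the connected set $\|A\|<1$.

To see that it is not identically zero, take $A=0$ and rows $V_i=\omega_iv$. Choose the numbers $\omega_i$ distinct, and choose $v$ so that the numbers $v\cdot\bar x^s$ are distinct. The entries become $\sum_j(j+1)t_{j+1}(\sigma\omega_i\,v\cdot\bar x^s)^j$. By the Cauchy–Binet formula, the coefficient is $\prod_{j<g}(j+1)t_{j+1}$ times two nonzero Vandermonde determinants.

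For almost every core, the determinant therefore has modulus at least $\sigma^h/C$ for small $\sigma$. Every core neuron has a neighbor, and the edge weights are nonzero. Cramer's rule gives
$$|b|\le\sigma^{-h}\big(C\kappa^{-j}M+C^n\kappa^{(h+1)j}|b|\big).$$
Take the least $j\ge j_0$ with $\kappa^j\le\sigma/(2C^n)$. The second term on the right is then at most $|b|/2$. Since $h+1\le\Delta^2$, this proves (3).

*Step 5: from the maximum to the mean square.* By (3) and Lemma 5,
$$|b|+\|P\|\le C^n\sigma^{-\Delta^2}M.$$
The Lipschitz constant of $u=b\cdot y+P(x)$ on $K\times Y$ obeys a bound of the same form.

Let $(x_t^*)$ be a horseshoe orbit attaining $M$, and let $L_f\ge2$ be a Lipschitz constant of $f$ on $\operatorname{supp}\mu$. For a positive multiple $l$ of $q$, consider the orbits in $\mathcal X$ with $|x_{-l}-x^*_{-l}|<(\rho/L_f)^l$. By (H2) they have measure at least $\rho^{a'l}$, where $a'=a(1+\ln L_f/|\ln\rho|)$. By (1) they satisfy $|x_0-x_0^*|+|y_0-y_0^*|\le C\rho^l$.

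We can thus choose $l$ with $\rho^l\ge C^{-n}\sigma^{\Delta^2}$ so that $|u|\ge M/2$ on this set. Hence $M\le C^n\sigma^{-a'\Delta^2/2}\|u\|_\mu$, and the lemma holds with $a_*=1+a'/2$. ∎

### C. Error Bounds and the Sparsity Threshold

**Lemma 8 (Least-squares estimate).** *Assume (H1). Suppose that (W1) and (W2) hold with $p\le D<D'$ and $H\ge1$, and that (2) holds with $n=2D'$. There is $C$ such that, if $C\sigma\le1$ and $C^nHZ\sigma^{D'}\le1$, then*
$$\bar\varepsilon(\sigma)\le C^nHZ\,\sigma^{D+1-p}.$$

*Proof.* Least squares treats the output coordinates separately, so we write $f=\sum_\alpha f_\alpha x^\alpha$ for one component. For $c\in\mathbb R^m$ let $\phi_c(x)=\sum_ic_i\tanh(\beta+\sigma w_i\cdot x)$. Its coefficient at $x^\alpha$ is
$$\sigma^{|\alpha|}t_\alpha M_\alpha(c),\qquad t_\alpha=t_{|\alpha|}\frac{|\alpha|!}{\alpha!},\qquad M_\alpha(c)=\sum_ic_iw_i^\alpha.$$
By Lemma 3(i), its terms of degree greater than $j$ have total $C^1(K)$ norm at most $|c|_1(C\sigma)^{j+1}$.

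By (W1) and the Hahn–Banach theorem, any prescribed moments $M_\alpha$ with $|\alpha|\le D$ are attained by some $c$ with $|c|_1\le H\max|M_\alpha|$. Choose them so that the Taylor polynomial of $\phi_c$ of degree $D$ equals $f$. Then $|c|_1\le CH\sigma^{-p}$. Comparison with this readout shows that a least-squares readout has root mean square training error at most $C^nH\sigma^{D+1-p}$.

Now take any readout, with weights $c$ on the isolated neurons and $b/\sigma$ on the core. Write
$$e(x,y)=b\cdot y+P(x)+\mathcal R(x),$$
where $P$ is the Taylor polynomial of degree $n$ of $\phi_c+b\cdot r^*/\sigma-f$. By (W2) and Lemma 3(i),
$$|c|_1\le H\max_{|\alpha|\le D'}|M_\alpha(c)|\le C^nH\big(\sigma^{-D'}(|b|+\|P\|)+\sigma^{-p}\big).$$
Since $\mathcal R$ is the tail of $\phi_c$,

$$\|\mathcal R\|_{C^1(K)}\le C^nH\big(\sigma^{D'}(|b|+\|P\|)+\sigma^{n+1-p}\big).\tag{7}$$

The empirical Gram matrices of the functions $y_i$ and $x^\alpha$, $|\alpha|\le n$, converge to a positive definite limit. For large $T_1$, inequality (2) therefore holds for the empirical norm with constant $2Z$. For a least-squares readout this gives
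$$|b|+\|P\|\le C^nHZ\big(\sigma^{D+1-p}+\sigma^{D'}(|b|+\|P\|)\big).$$
The smallness assumption lets us absorb the last term into the left side. Finally, $\varepsilon\le C^n(|b|+\|P\|)+\|\mathcal R\|_{C^1(K)}$. ∎

**Theorem 9 (Global error bound).** *Assume (H1) and (H2). There is $m_*$, depending only on $f,\mu,a$ and $\rho$, with the following property. For every core graph, almost every choice of its weights and every $K$, there is $\sigma_0>0$ independent of $m$ such that, whenever $m\ge m_*(1+\Delta)^{2d}$,*
$$\bar\varepsilon(\sigma)\le\sigma^{c_dm^{1/d}}\qquad\text{for all }0<\sigma\le\sigma_0.$$
*This holds on an event, independent of $K$, of probability at least $1-C_dm^{-1/d}$ over $w_1,\dots,w_m$.*

*Proof.* Take $D,D',H$ from Lemma 4 and $Z$ from Lemma 7. Choose $m_*$ so that Lemma 4 applies and $D\ge4(a_*\Delta^2+p)$. Since $n=2D'\le C_dD$,
$$C^nHZ\sigma^{D'}\le C^nHZ\sigma^{D+1-p}\le C_1^D\sigma^{3D/4},$$
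with $C_1$ independent of $m$ and $\sigma$. For $\sigma\le C_1^{-4}$, the right side is at most $\sigma^{D/2}$. Apply Lemma 8. ∎

*Remark (The core is switched off).* For long training orbits, the readout weights of the core are bounded by $2\sigma^{c_dm^{1/d}-1}$, although the regression has no penalty and is not told which neurons are coupled. For a given core, these weights and the error tend to zero in two limits: as $m\to\infty$ at fixed $\sigma$, and as $\sigma\to0$ at fixed large $m$.

**Theorem 10 (Exact number of isolated neurons).** *Assume (H1), and put $N=\binom{p+d}{d}$. Almost surely, if $A$ is invertible or the core is empty, then:*

(i) *for $m\ge N$ the reservoir learns $f$, and $\bar\varepsilon(\sigma)=O(\sigma^{D+1-p})$, where $D$ is the largest integer with $\binom{D+d}{d}\le m$;*

(ii) *for $m<N$ the reservoir fails.*

*Proof.* Here the reservoir is fixed, and constants may depend on it. The $w_i$ are distinct, so products of affine functions give (W2) for any $D'\ge m$. Lemma 6 gives (2) with $Z$ independent of $\sigma$.

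(i) Almost surely no nonzero element of $\mathcal P_D$ vanishes at all the $w_i$. This gives (W1), and Lemma 8 applies.

(ii) Choose a component of $f$ of degree $p$. Define a nonzero vector $v\in\mathbb R^N$ by $v_\alpha=f_\alpha/t_\alpha$ for $|\alpha|=p$, and $v_\alpha=0$ for $|\alpha|<p$. A random vector $(w^\alpha)_{|\alpha|\le p}$ almost surely avoids any given proper subspace. Since $m<N$, induction shows that $v$ and the $m$ vectors $(w_i^\alpha)_{|\alpha|\le p}$ are almost surely linearly independent.

Suppose the reservoir does not fail. Then there are scales $\sigma\to0$ and readouts with $\|e\|_\mu\to0$. Estimate (7) uses only (W2). Taking $D'>\max(m,p)$ and combining (7) with (2), we obtain $|b|+\|P\|\to0$.

Hence $\sigma^{|\alpha|}t_\alpha M_\alpha(c)\to f_\alpha$ for $1\le|\alpha|\le p$, and $\sigma M_0(c)\to0$. The vector $(\sigma^pM_\alpha(c))_{|\alpha|\le p}$ therefore tends to $v$. It lies in the span of the vectors $(w_i^\alpha)$, which is closed and does not contain $v$. This is a contradiction. ∎

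**Theorem 11 (Sparsity threshold).** *Assume (H1) and (H2). For Erdős–Rényi reservoirs, let $d_r\to\infty$ with*
$$(1-\tau)d_r-\ln d_r\to s\in[-\infty,\infty].$$
*Then*
$$\mathbb P(\text{the reservoir learns }f)\longrightarrow \Pi(s):=\exp(-e^{-s})\sum_{j\ge N}\frac{e^{-js}}{j!},\qquad N=\binom{p+d}{d},$$
*where $\Pi(-\infty)=1$ and $\Pi(\infty)=0$. The probability that it fails tends to $1-\Pi(s)$. Hypothesis (H2) is not needed when $(1-\tau)d_r\ge0.6\ln d_r$.*

*Proof.* Passing to subsequences, it suffices to treat two cases. We use the standard degree estimates for random graphs (Bollobás, 2001, Ch. 3).

Suppose $(1-\tau)d_r\le0.6\ln d_r$, so that $s=-\infty$. With probability tending to one, $m\ge d_r^{1/3}$ and $\Delta\le10\ln d_r$. Condition on the graph and the core. Since $m_*$ does not depend on them, Theorem 9 shows that the reservoir learns $f$ with probability tending to one.

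Suppose $(1-\tau)d_r\ge0.6\ln d_r$. Costello and Vu (2008) prove the following for any $c>1/2$ and edge probability between $c\ln d_r/d_r$ and $1/2$: with probability tending to one, the rank of the adjacency matrix equals the number of nonisolated vertices. On this event $\det A$ is a nonzero polynomial in the edge weights, so $A$ is almost surely invertible. For edge probability above $1/2$ the same holds, by restricting to a spanning random subgraph of density $1/2$.

Theorem 10 now reduces the question to whether $m\ge N$. For finite $s$, the number $m$ converges in distribution to a Poisson variable of mean $e^{-s}$. It tends in probability to $\infty$ if $s=-\infty$, and to $0$ if $s=\infty$. ∎

### D. Periodic Orbits and Their Multipliers

Theorems 9 and 10 make $\varepsilon$ small. The consequences below apply equally to orbits near the data and far from it.

**Corollary 12 (Periodic orbits of the trained network).** *Fix the core and $K$, and assume that the $w_i$ span $\mathbb R^d$.*

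(i) **Existence.** *Let $(x_t^*)$ be a two-sided orbit of $f$ in $K$, at distance at least $\eta>0$ from $\partial K$. Suppose that*
$$\mathcal Lv=(v_{t+1}-Df(x_t^*)v_t)_t$$
*has an inverse of norm at most $H\ge1$ on bounded sequences, or on $n$-periodic sequences if the orbit has period $n$. There is $C=C(\eta)$ such that, if $CH^2\varepsilon\le1$, then $G$ has an orbit in the same class whose outputs stay within $CH\varepsilon$ of $(x_t^*)$.*

(ii) **No spurious orbits.** *Suppose that all $n$-periodic orbits of $f$ in $K$ lie in its interior and have no multiplier equal to $1$. For sufficiently small $\varepsilon$, part (i) gives a bijection between them and the $n$-periodic orbits of $G$ with outputs in $K$.*

(iii) **Multipliers.** *At an orbit from (ii), the characteristic polynomial of $DG^n$ is*
$$z^{m-d}\Big[\det\big(z-Df^n(x_0^*)\big)\det\big(z-\Gamma_nA\cdots\Gamma_1A\big)+O(\varepsilon)\Big],$$
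*where the error is coefficientwise and the $\Gamma_t$ are evaluated on the core's response to $(x_t^*)$.*

*Proof.* (i) Two-sided orbits of $G$ with outputs in $K$ correspond bijectively to sequences in $K$ satisfying
$$x_{t+1}-f(x_t)=e(x_t,y_t),$$
where $(y_t)$ is the bounded response to $(x_t)$. By (1), the right side is a map of bounded sequences of size at most $\varepsilon$ and Lipschitz constant at most $C\varepsilon$. It preserves periodicity.

Put $x=x^*+v$. The equation becomes $\mathcal Lv=\mathcal Q(v)$, where $|\mathcal Q(0)|\le\varepsilon$ and $\mathcal Q$ has Lipschitz constant at most $C(\varepsilon+\delta)$ on the ball of radius $\delta\le\eta$. For $\delta$ a small multiple of $1/H$, the map $\mathcal L^{-1}\mathcal Q$ is a contraction of this ball. Its unique fixed point has norm at most $2H\varepsilon$.

(ii) The true orbits are isolated, hence finite in number. Suppose extra orbits existed along a sequence $\varepsilon\to0$. Their outputs would accumulate on an $n$-periodic orbit of $f$ in $K$, contradicting the uniqueness in the proof of (i).

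(iii) The map $G$ sends all of $\mathbb R^{d_r}$ into the $(d+k)$-dimensional manifold parametrized by $\iota$. On this manifold it acts by
$$(x,y)\mapsto(x',\Phi_\sigma(y,x')),\qquad x'=f(x)+e(x,y).$$
Its $n$-step derivative along the orbit is within $O(\varepsilon)$ of a block triangular matrix with diagonal blocks $Df^n(x_0^*)$ and $\Gamma_nA\cdots\Gamma_1A$. The other $m-d$ eigenvalues vanish. ∎

*Remark (All periods at once).* On a compact hyperbolic set, one value of $H$ serves for every orbit (Palmer, 2000). A single trained network then has a periodic orbit near every periodic orbit of that set, with no restriction on the period.

## IV. Comparison with Reported Experiments

We report no new computations. The following values are calculated from the hyperparameters that Jooma Abbajee et al. (2026) selected by minimizing training error.

| System | $d_r$ | Mean degree | $\ln d_r$ | Expected $m$ |
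|---|---|---|---|---|
| Logistic | 30 | 0.38 | 3.4 | 20.5 |
| Hénon | 50 | 0.14 | 3.9 | 43.4 |
| Lorenz | 100 | 0.20 | 4.6 | 82.0 |

All three reservoirs lie far below the threshold of Theorem 11. For the two quadratic maps, the critical numbers in Theorem 10 are $N=3$ and $N=6$. Corollary 12(i) supplies a mechanism for the observed recovery of equilibria outside the data range.

Part (iii) suggests a reading of the reported Lorenz multiplier $0.018$, whose true value is $1.2\times10^{-10}$. The core contributes its own multipliers even when its readout weights vanish, and these can exceed a strongly contracting true one. This agrees with the role that Hart (2024) assigns to conditional Lyapunov exponents. These comparisons are qualitative: we have not checked our hypotheses or smallness conditions at the experimental parameters.

## V. Discussion and Conclusions

For weakly driven sparse reservoirs, ordinary least squares on one trajectory recovers a polynomial law of motion on any prescribed bounded region. The isolated neurons fit the map so accurately that any appreciable use of the core would increase the training error. What remains is essentially an analytic function of the present state, which the data determine away from the attractor. The error bounds of Jooma Abbajee et al. (2026) thereby become a priori bounds, and the converse that they left open holds in this regime. The number of isolated neurons required is known exactly for invertible cores, and it places the learning threshold in the connectivity window of the random graph.

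The results assume full observation of the state, noise-free data and exact arithmetic. They give no rate in the training length, since (H1) assumes none. The scale $\sigma_0$ and the failure constant depend on the core. Theorem 11 therefore concerns the limit $\sigma\to0$ taken at each reservoir size, and does not say that dense reservoirs perform poorly at moderate input scales. It remains open whether least squares also switches off a core whose size is proportional to $d_r$ when $\sigma$ is held fixed.

## Appendix: Proofs of the Auxiliary Lemmas

*Proof of Lemma 3.* (i) The upper bound is Cauchy's estimate on $|z|\le1$. For $j\ge1$, the partial fraction expansion of tanh gives
$$t_j=(-1)^j\sum_{l\in\mathbb Z}\big(\beta-i\pi(l+\tfrac12)\big)^{-j-1}.$$
The two nearest poles contribute $\pm2|\beta+i\pi/2|^{-j-1}\cos((j+1)\varphi)$, where $\varphi=\arg(\beta+i\pi/2)$. The remaining terms decay at a strictly faster exponential rate. By the Borel–Cantelli lemma, for almost every $\beta$ the cosine eventually has modulus at least $j^{-2}$. Also, no $t_j$ vanishes for almost every $\beta$.

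(ii) Let $\mathcal S$ be the space of symmetric matrices supported on the edges. The matrix $J$ is similar to $\tilde A=\Gamma^{1/2}A\Gamma^{1/2}\in\mathcal S$. The map $A\mapsto\tilde A$ is analytic on $\|A\|<1$ and has invertible derivative at $0$. Preimages of null sets are therefore null, and it suffices to treat almost every $\tilde A$.

A relation with $|\alpha|\ne1$ holds at no more than one point of each ray in $\mathcal S$. These relations thus fail almost everywhere.

Let $\nu$ be the maximal rank on $\mathcal S$, and write the characteristic polynomial as $z^{k-\nu}\chi(z)$. It remains to show that the roots of $\chi$ are nonzero and simple, and that no two have a prescribed real ratio $\varkappa$ with $0<|\varkappa|<1$. Only countably many $\varkappa$ occur. Each condition is the nonvanishing of a polynomial in the entries, so one example for each $\varkappa$ suffices.

A symmetric matrix of rank $\nu$ has a nonzero principal minor of order $\nu$. A nonzero term of this minor gives disjoint edges and cycles covering $\nu$ vertices. Replace each even cycle by a matching. A single edge of weight $w$ has eigenvalues $\pm w$.

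On a cycle of length $2j+1$, give $j$ disjoint edges distinct positive weights with no ratio equal to $|\varkappa|$. Give the other edges a small nonzero weight. Then $2j$ eigenvalues are close to plus or minus the chosen weights. The last is small, and it is nonzero because the determinant is twice the product of all the weights. Scaling the blocks by widely different factors, and setting all other entries to zero, gives the example. ∎

*Proof of Lemma 4.* Let $I=[-1,1]^d$.

(W1). The inequality of Brudnyi and Ganzburg (1973) states that $\sup_I|P|\le(4d|I|/|E|)^D\sup_E|P|$ for $P\in\mathcal P_D$ and measurable $E\subset I$. Hence the set where $|P|\ge(16d)^{-D}\sup_I|P|$ has at least half the volume of $I$.

These sets have Vapnik–Chervonenkis dimension at most $v=(2D+1)^d$. The probability that one of them contains no $w_i$ is at most $2(2em/v)^v2^{-m/4}$ (Blumer et al., 1989). This is exponentially small when $D$ is a small multiple of $m^{1/d}$.

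(W2). Subdivide $I$ dyadically to the least depth $L$ with $em2^{-dL}\le2^{-2^d-1}$. Then $2^L$ is comparable to $m^{1/d}$. We first assign to each $w_i$ its own dyadic cube of depth at most $L$ containing it.

By Hall's theorem, this is possible unless some rooted subtree with $j>L$ vertices has more than $j$ points in its cubes of depth $L$. There are at most $2^{2^dj}$ rooted subtrees with $j$ vertices. For each, the probability is at most
$$\binom m{j+1}(j2^{-dL})^{j+1}\le(em2^{-dL})^{j+1}.$$
The assignment therefore exists with probability at least $1-2^{-L}$.

Split the points assigned to depth $l$ into $2^d$ classes by the parity of their cubes. Each class is $2^{1-l}$-separated in the maximum norm. With probability at least $1-1/m$, all pairs of points are also at distance at least $m^{-3}$.

Next we interpolate on any $\delta$-separated subset of $I$. For odd $j$, let $T_j$ be the Chebyshev polynomial and put
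$$\varphi(w)=\prod_{l=1}^d\Big(\frac{T_j(w^{(l)}/2)}{jw^{(l)}/2}\Big)^2.$$
Each factor equals $1$ at $0$ and is at most $\min(1,4/(jw^{(l)})^2)$ on $[-2,2]$. On a $\delta$-separated set, the matrix $(\varphi(w-w'))$ has unit diagonal, and its off-diagonal row sums are at most $(1+C_d/(j\delta)^2)^d-1$. This is at most $1/2$ for some $j\le C_d/\delta$. Inverting the matrix gives a polynomial of degree at most $C_d/\delta$, bounded by $2$ on $I$, which equals $1$ at any chosen point of the set and $0$ at the others.

Fix $w_i$ and a class with separation $\delta$. At most one point of the class is closer than $\delta/2$ to $w_i$. Remove it, add $w_i$, and interpolate the value $1$ at $w_i$ and $0$ elsewhere. If the removed point differs from $w_i$, multiply by an affine function that vanishes there, equals $1$ at $w_i$, and is bounded by $2m^3$ on $I$.

Let $P_i$ be the product over all classes. Its degree is at most $C_d\sum_{l\le L}2^l\le C_dm^{1/d}$. Its supremum on $I$ is at most $\exp(C_d\ln^2m)$. This gives (W2). ∎

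*Proof of Lemma 5.* We show that a doubling index of $P$ decays under subdivision, a strategy used for elliptic equations by Logunov and Malinnikova (2018). Let $P\ne0$, and write $x_j=\pi(S^j\omega)$.

*Charts.* We use the standard boundary value problem for hyperbolic orbits (Shilnikov, 1967). Its solution by the contraction principle applies equally to complex data, and gives uniform constants $\delta,\delta_*,C$ and $\theta<1$ with the following property. Let
$$\mathbb B=\{|s|,|u|<\delta\}\subset(E^s_{S^{-t}\omega}\times E^u_{S^t\omega})\otimes\mathbb C.$$
For $(s,u)\in\mathbb B$ there is a unique complex $f^q$-orbit segment $(z_j)_{|j|\le t}$ within $\delta_*$ of $(x_j)$ such that
$$\Pi^s(z_{-t}-x_{-t})=s,\qquad\Pi^u(z_t-x_t)=u.$$
It is holomorphic in $(s,u)$, and $z_j$ has Lipschitz constant at most $C\theta^{t-|j|}$.

Fix a large integer $t_0$, and put $\Psi^j_\omega(s,u)=z_0$ for $t=jt_0$. Then $\Psi_\omega^{j+1}(\mathbb B)\subset\Psi_\omega^j(\frac12\mathbb B)$.

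There are also $\ell$ and $\varrho\in(0,1)$ with the following property. If $\omega'$ agrees with $\omega$ on $[-t-\ell,t+\ell]$, then its orbit has boundary data $\zeta(\omega')\in\frac12\mathbb B$, and

$$\Psi^j_\omega\big(B(\zeta(\omega'),\varrho^i)\big)\subset\Psi^{j+i}_{\omega'}(\mathbb B)\qquad(i\ge1).\tag{8}$$

Indeed, a segment with such data lies within $C\varrho^i$ of the orbit of $\omega'$. It can be extended by $it_0$ steps in both directions, using $f^q$ and its local inverses, and this multiplies the distance by at most $C^{it_0}$.

Put
$$M_j=\sup_\omega\sup_{\mathbb B}\ln|P\circ\Psi^j_\omega|,\qquad d_j=M_j-M_{j+1}\ge0.$$
The $M_j$ decrease to $\ln\sup_\Lambda|P|$. For fixed $j$, the ranges of the charts are bounded and contain balls of a fixed radius. Hence $|M_j-\ln\|P\||\le C_jn$, and so $d_j\le C_jn$.

*Bounded growth.* Choose $\omega$ nearly attaining $M_{j+1}$. The supremum of $\ln|P\circ\Psi^j_\omega|$ over $r\mathbb B$ is convex in $\ln r$. It is at most $M_j$ at $r=1$ and nearly at least $M_{j+1}$ at $r=1/2$. By (8) with $\omega'=\omega$ and $i=2$, we obtain $M_{j+2}\ge M_j-Cd_j$. Thus $d_{j+1}\le Cd_j$.

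*Decay.* We claim that there is $I_0$, independent of $P$, such that every $j\ge I_0$ admits $1\le i\le I_0$ with $d_{j+i}\le d_j/2$.

Otherwise there are counterexamples $(P,j)$ with $I_0\to\infty$, and hence $j\to\infty$. By bounded growth, $d_j>0$. For suitable $\omega$, the plurisubharmonic function
$$v=\big(\ln|P\circ\Psi^j_\omega|-M_j\big)/d_j$$
satisfies $v\le0$ and $\sup_{\frac12\mathbb B}v\ge-2$. By (8), it also satisfies $v\le-i/2$ on every ball $B(\zeta(\omega'),\varrho^i)$ with $i\le I_0$.

Pass to a subsequence along which $S^{-jt_0}\omega\to\omega^-$ and $S^{jt_0}\omega\to\omega^+$. Identify the converging subspaces by isometries tending to the identity. By compactness of subharmonic functions (Hörmander, 1994, Theorem 3.2.12), we may assume that $v$ converges in $L^1_{\rm loc}$ to a plurisubharmonic function $v_\infty\not\equiv-\infty$.

The two tails of $\omega'$ can be chosen independently, and $j\to\infty$. So every point $\zeta$ of
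$$\Lambda^s(\omega^-,\ell)\times\Lambda^u(\omega^+,\ell)$$
is a limit of points $\zeta(\omega')$. Thus $v_\infty\le-i/2$ on $B(\zeta,\varrho^i/2)$ for all $i$. The Lelong number of $v_\infty$ at $\zeta$ is therefore at least $1/(2|\ln\varrho|)$.

By the theorem of Siu (1974), the points where the Lelong number is at least a given positive constant form a proper analytic subset. A nonzero holomorphic germ at $0$ therefore vanishes on the product of the two slices. Applying nondegeneracy to one factor at a time shows that the germ is zero. This contradiction proves the claim.

Bounded growth and decay give $\sum_{j\ge I_0}d_j\le Cd_{I_0}\le Cn$. Hence
$$\ln\sup_\Lambda|P|\ge M_{I_0}-Cn\ge\ln\|P\|-Cn.\qquad∎$$

## References

Bedford, E., and Smillie, J. (1991). Polynomial diffeomorphisms of $\mathbb C^2$: currents, equilibrium measure and hyperbolicity. *Invent. Math.* 103, 69–99.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36, 929–965.

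Bollobás, B. (2001). *Random Graphs*, 2nd ed. Cambridge University Press.

Brudnyi, Yu. A., and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7, 345–356.

Costello, K. P., and Vu, V. H. (2008). The rank of random graphs. *Random Struct. Algorithms* 33, 269–285.

Driscoll, T. A., and Fornberg, B. (2002). Interpolation in the limit of increasingly flat radial basis functions. *Comput. Math. Appl.* 43, 413–422.

Griffith, A., Pomerance, A., and Gauthier, D. J. (2019). Forecasting chaotic systems with very low connectivity reservoir computers. *Chaos* 29, 123108.

Hart, A., Hook, J., and Dawes, J. (2020). Embedding and approximation theorems for echo state networks. *Neural Networks* 128, 234–247.

Hart, A., Hook, J., and Dawes, J. (2021). Echo state networks trained by Tikhonov least squares are $L^2(\mu)$ approximators of ergodic dynamical systems. *Physica D* 421, 132882.

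Hart, J. D. (2024). Attractor reconstruction with reservoir computers: the effect of the reservoir's conditional Lyapunov exponents on faithful attractor reconstruction. *Chaos* 34, 043123.

Hörmander, L. (1994). *Notions of Convexity*. Birkhäuser.

Hunt, B. R., Ott, E., and Yorke, J. A. (1997). Differentiable generalized synchronization of chaos. *Phys. Rev. E* 55, 4029–4034.

Jaeger, H. (2001). The "echo state" approach to analysing and training recurrent neural networks. GMD Report 148.

Jaurigue, L. (2024). Chaotic attractor reconstruction using small reservoirs: the influence of topology. arXiv:2402.16888.

Jooma Abbajee, T., Anderson, K. D., Bhamjee, M., and Visaya, M. V. (2026). Error bounds and periodic-point approximation in autonomous echo state networks. arXiv:2611.35155.

Kaplan, J. L., Mallet-Paret, J., and Yorke, J. A. (1984). The Lyapunov dimension of a nowhere differentiable attracting torus. *Ergodic Theory Dynam. Systems* 4, 261–281.

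Logunov, A., and Malinnikova, E. (2018). Quantitative propagation of smallness for solutions of elliptic equations. *Proceedings of the ICM, Rio de Janeiro*.

Mhaskar, H. N. (1996). Neural networks for optimal approximation of smooth and analytic functions. *Neural Comput.* 8, 164–177.

Norton, D. A., Zhang, Y., and Girvan, M. (2025). Learning beyond experience: generalizing to unseen state space with reservoir computing. arXiv:2506.05292.

Palmer, K. (2000). *Shadowing in Dynamical Systems*. Kluwer.

Pathak, J., Lu, Z., Hunt, B. R., Girvan, M., and Ott, E. (2017). Using machine learning to replicate chaotic attractors and calculate Lyapunov exponents from data. *Chaos* 27, 121102.

Röhm, A., Gauthier, D. J., and Fischer, I. (2021). Model-free inference of unseen attractors: reconstructing phase space features from a single noisy trajectory using reservoir computing. *Chaos* 31, 103127.

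Shilnikov, L. P. (1967). On a Poincaré–Birkhoff problem. *Math. USSR Sb.* 3, 353–371.

Shumaylov, Z., Zaika, P., Scholl, P., Kutyniok, G., Horesh, L., and Schönlieb, C.-B. (2025). When is a system discoverable from data? Discovery requires chaos. arXiv:2511.08860.

Siu, Y.-T. (1974). Analyticity of sets associated to Lelong numbers and the extension of closed positive currents. *Invent. Math.* 27, 53–156.
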